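\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\smax}{\operatorname{smax}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Complexity of Convex Minimization with\\
Approximate and/or Noisy Gradients:\\
Small Relative Errors Rule Out Polynomial Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how many gradient evaluations are needed to minimize a smooth, strongly convex function of $d$ variables with condition number $\kappa$, when each evaluation carries an error proportional to the norm of the gradient. With exact gradients, $O(d\log\kappa)$ evaluations suffice, and steepest descent is known to be insensitive to relative errors. Nevertheless, we show that at any fixed positive level of error, no algorithm, deterministic or randomized, is polynomial in $d$ and $\log\kappa$.

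If the relative error is at most $\alpha$, the optimal number of evaluations is $d^{\Theta(\log\kappa/\log(d/\alpha))}$. If the error is white Gaussian noise at a fixed signal-to-noise ratio, with or without batch updating, it is $\exp\Theta(\sqrt{\log d\,\log\kappa})$. These estimates hold when $d\ge(\log\kappa)^3$ and $d$ and $1/\alpha$ are at most a small power of $\kappa$. Moreover, for each $\tau\in(0,1/2)$ and all large $\kappa$, a relative error of $1/\log\kappa$ forces $\kappa^{1/2-\tau}$ evaluations in dimension $(\log\kappa)^{16/\tau}$. Thus the $\sqrt\kappa$ barrier of large-scale optimization is essentially present already in polylogarithmic dimension.
\end{abstract}

\section{Introduction}

\subsection{Scope of the Paper}

In this paper we examine the minimization of a smooth, strongly convex function $J:\R^d\to\R$ from inexact evaluations of $\nabla J$. Reddy and Vidyasagar \cite{RV} proved that steepest descent continues to converge when the gradient is noisy, is approximated by differences, or is used only a few components at a time. In their experiments, methods that reuse past gradients through momentum could fail under the same treatment. This raises a question that goes beyond any one method: \textit{how much of the speed gained by remembering past gradients survives when the gradients are inexact?}

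Let $\kappa$ be the condition number of $J$. Steepest descent needs about $\kappa$ exact gradients to halve the distance to the minimizer, and momentum reduces this to about $\sqrt\kappa$. The largest gain belongs to cutting-plane methods, which use the whole history and need only $O(d\log\kappa)$ gradients. This logarithmic dependence is the reason why convex optimization is regarded as solvable in polynomial time.

We study errors proportional to $\nm{\nabla J(\theta)}$. The noise created by batch updating has this form, and so do rounding errors and measurements at a fixed signal-to-noise ratio. Such errors vanish at the minimizer, put no floor on the attainable accuracy, and slow down steepest descent by a factor independent of $\kappa$. One might therefore expect some suitably careful cutting-plane or quasi-Newton method to remain polynomial. We prove that no method does, and we determine the resulting complexity up to constant factors in the exponent. When $d$ is a sufficiently large fixed power of $\log\kappa$, the picture is as follows.

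\begin{center}
\begin{tabular}{lll}
\hline
Gradient & Number of evaluations & Source\\
\hline
Exact & $(\log\kappa)^{O(1)}$ & classical\\
Gaussian noise, fixed signal-to-noise ratio &
$\exp\Theta(\sqrt{\log\kappa\,\log\log\kappa})$ & Theorem \ref{thm:2}\\
Arbitrary error, fixed relative size & at least $\kappa^{1/2-\tau}$ & Theorem \ref{thm:1}\\
\hline
\end{tabular}
\end{center}

The lower bounds allow randomization, unlimited memory and exact arithmetic. They rest on convex functions with many nested scales. The gradient at one scale can be read only after a problem at the next finer scale has been solved, and each such reading requires a fresh problem. All problems at one scale occupy the same coordinates. Hence the costs of the scales multiply, while their dimensions only add.

\section{Literature Review}

We confine ourselves to work that bears directly on the error models and techniques used below.

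\noindent\textbf{Exact gradients:}
The cutting-plane bounds and the lower bound of order $\sqrt\kappa$ are classical \cite{NY,Nes}. In view of the former, the latter can hold only if $d$ is at least of order $\sqrt\kappa/\log\kappa$. Cutting-plane methods tolerate errors that are small in comparison with the target accuracy \cite{GLS,KMJB}. In our setting this calls for a relative error of $\kappa^{-\Omega(1)}$.

\noindent\textbf{Approximate gradients:}
The relative error model, and the robustness of steepest descent in it, appear in Polyak's book \cite{Pol}. Conditions under which finite differences fit the model are given in \cite{BCCS}. Momentum is studied in \cite{LRP,VGDS,Kor}; in particular, \cite{Kor} retains the accelerated rate for relative errors of order $\kappa^{-1/2}$. Vasin and Gasnikov \cite{VG} use quadratic objectives to prove that a fixed relative error is incompatible with the classical accelerated rate.

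\noindent\textbf{Noisy gradients and batch updating:}
The almost sure convergence theory of \cite{RV} is extended to momentum in \cite{TV,Vid}. For zero-mean noise with variance proportional to $\nm{\nabla J}^2$, suitably tuned momentum methods retain the dependence $\sqrt\kappa$ \cite{VBS,GSW}.

\noindent\textbf{Proof techniques:}
Maxima of shifted linear functions, whose random directions are revealed one at a time, are a standard source of lower bounds \cite{Nem,WS}. They are smoothed by infimal convolution in \cite{GN} and by soft maxima in \cite{GKNS}. Each single scale of our functions is of this kind. What is new is the convex coupling that lets one scale conceal another while reusing coordinates. Our upper bound combines the accuracy certificates of \cite{NOR} with inexact evaluation of Moreau envelopes, a device familiar from \cite{LMH}.

\noindent\textbf{Similar works:}
We know of no earlier result that excludes a complexity polynomial in $d$ and $\log\kappa$ for this class of functions, under either kind of relative error. The closest works differ as follows.
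\begin{enumerate}
\item \cite{VG} proves lower bounds for the same deterministic errors, but addresses the convergence rate as a function of $\kappa$ and the error level, rather than the effect of small dimension.
\item \cite{Kor,VBS,GSW} give upper bounds that are powers of $\kappa$ in every dimension.
\item \cite{BZJ,Bla} obtain a recursive cutting-plane method and multiscale lower bounds of a similar shape. There the scarce resource is memory, and the oracle is exact.
\end{enumerate}

\section{General Complexity Theorem for Approximate Gradients}

In this section we state and prove the main theorem. Norms are Euclidean, logarithms are natural, and $[N]=\{1,\dots,N\}$.

\subsection{Various Assumptions}

The objective function satisfies the following assumptions.
\begin{enumerate}
\item[(J1).] $J:\R^d\to\R$ is $C^1$ and $1$-strongly convex, and $\nabla J$ is $\kappa$-Lipschitz.
\item[(J2).] The minimizer $\theta^*$ satisfies $\nm{\theta^*}\le1$.
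\end{enumerate}
At time $t$ an \textbf{algorithm} queries a point $\theta_t\in\R^d$ and receives a reply $y_t\in\R^d$. Each query, and the final output $\hat\theta$, is a measurable function of the earlier replies and a random seed. The algorithm knows $d$, $\kappa$ and the error level. It \textbf{succeeds} if $\nm{\hat\theta-\theta^*}\le1/2$. Up to scaling, the task is to halve a known bound on the distance to the minimizer.

In this section the replies satisfy the following assumption, with $0<\alpha\le1/2$.
\begin{enumerate}
\item[(D1).] $\nm{y_t-\nabla J(\theta_t)}\le\alpha\nm{\nabla J(\theta_t)}$ for all $t$.
\end{enumerate}
Let $Q(d,\kappa,\alpha)$ be the least number of queries with which some algorithm succeeds with probability at least $2/3$, for every $J$ satisfying (J1)--(J2) and every rule for replying that satisfies (D1).

\begin{example}
Let $J(\theta)=\frac\kappa2(\theta_1-a)^2+\frac12(\theta_2-s)^2$, where $a$ and $s$ are unknown. The error in (D1) can conceal $s$ completely unless $|\theta_1-a|=O(1/(\alpha\kappa))$. Thus the stiff variable must be optimized before the soft one can be seen. This function is still easy, because $a$ is found in $O(\log\kappa)$ queries and need be found only once. The functions constructed below force the stiff problem to be solved afresh many times.
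\end{example}

\subsection{Theorem Statement}

\begin{theorem}\label{thm:1}
There are absolute constants $C_1,c,C>0$ for which the following hold.
\begin{enumerate}
\item Let $N\ge2$ and $m\ge1$ be integers. If $d\ge C_1m^2N^5$ and $\kappa\ge(N/\alpha)^{C_1m}$, then
\[
Q(d,\kappa,\alpha)>N^m .
\]
\item If $\kappa\ge C$, $d\ge(\log\kappa)^3$ and $d/\alpha\le\kappa^{c}$, then
\[
c\,\frac{\log d\,\log\kappa}{\log(d/\alpha)}\le\log Q(d,\kappa,\alpha)
\le C\,\frac{\log d\,\log\kappa}{\log(d/\alpha)} .
\]
The upper bound is attained by a deterministic algorithm.
\item Let $0<\tau<1/2$, and let $\kappa$ be sufficiently large in terms of $\tau$. If $\alpha\ge1/\log\kappa$ and $d\ge(\log\kappa)^{16/\tau}$, then
\[
Q(d,\kappa,\alpha)\ge\kappa^{1/2-\tau} .
\]
\end{enumerate}
The lower bounds remain valid if the required probability of success is reduced to $3/5$.
\end{theorem}

For fixed $\alpha$, Item 1 with $N=2$ gives problems with $d=O(m^2)$ and $\log\kappa=O(m)$ that need more than $2^m$ queries. In the range of Item 2, the complexity is polynomial in $d$ if and only if $\log(d/\alpha)$ is at least a constant fraction of $\log\kappa$.

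\subsection{Proof of Main Complexity Theorem}

We use two standard facts. First, if $u$ is uniform on the unit sphere of $\R^n$ and $v$ is fixed, then \cite{Ball}
\begin{equation}\label{eq:cap}
\Pr\{|\IP{u}{v}|>s\nm v\}\le2e^{-ns^2/2}\qquad(s>0).
\end{equation}
Second, let $\phi$ be closed, proper and convex, and let $\Lambda>0$. The \textbf{Moreau envelope}
\[
M(x)=\min_{x'}\Big[\phi(x')+\frac\Lambda2\nm{x-x'}^2\Big]
\]
is convex and has the $\Lambda$-Lipschitz gradient $\Lambda(x-\prox(x))$, where $\prox(x)$ is the minimizing point. The map $\prox$ is nonexpansive, and $x'=\prox(x)$ if and only if $\Lambda(x-x')\in\partial\phi(x')$. When envelopes are iterated, the reciprocals of their parameters add. See \cite{BC}.

We next set up the notation shared by the lower bounds. It involves integers $N\ge2$ and $m,n\ge1$, and real numbers
\[
\Delta\ge20,\qquad R=4N^{3/2}\Delta,\qquad 0<\gamma\le\frac14,\qquad 0<\rho\le\frac1{2R}.
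\]
For $k\in[N]$ define the offset $o_k=(2N-k)\Delta$.

\medskip\noindent\textbf{The tree.}
A node is a word $a$ over $[N]$ of length $|a|\le m$. The root is $\emptyset$, and the children of $a$ are the words $ak$, $k\in[N]$. There are $T=N^m$ leaves, listed in lexicographic order as $\ell_1,\dots,\ell_T$, and fewer than $2T$ nodes.

A \textbf{family} $u$ assigns to each node $a\ne\emptyset$ a vector $u_a\in\R^n$ with $\nm{u_a}\le1$. It is \textbf{incoherent} if these are unit vectors and $|\IP{u_a}{u_b}|\le1/(3N^2\Delta)$ for $a\ne b$.

At time $t\in[T]$, a node $a\neq\emptyset$ is \textbf{old} if all leaves at or below it strictly precede $\ell_t$, and is \textbf{new} otherwise. Let $u^t$ be the family obtained from $u$ by setting $u_a=0$ for every new node other than $\ell_t$.

\medskip\noindent\textbf{The variables.}
We write a point $x\in(\R^n)^m$ as $x=(\rho\xi_1,\rho^2\xi_2,\dots,\rho^m\xi_m)$, and put $z_a=\IP{u_a}{\xi_{|a|}}$. The symbol $\nabla$ refers to $x$ and $\nabla_j$ refers to $\xi_j$, so the $j$-th block of $\nabla f$ is $\rho^{-j}\nabla_jf$. A point is \textbf{$t$-blind} if $|z_a|\le2\gamma$ for all nodes that are new at time $t$. Define
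\[
W_j=\{\xi\in\R^n:\nm\xi\le R,\ \IP{u_a}{\xi}\ge-1\text{ whenever }|a|=j\},
\qquad X(u)=\prod_{j=1}^m\rho^jW_j .
\]
The set $X(u)$ is compact and convex, contains $0$, and lies in the ball of radius $4/5$. Also $X(u)\subseteq X(u^t)$.

If $u$ is incoherent and $|b|=j-1$, the \textbf{test point} $\xi^b=3N\Delta\sum_ku_{bk}$ satisfies
\begin{equation}\label{eq:test}
\xi^b\in W_j,\qquad \IP{u_{bk}}{\xi^b}\ge3N\Delta-1\quad(k\in[N]).
\end{equation}
Indeed, $\nm{\sum_ku_{bk}}^2\le N+1/(3\Delta)\le16N/9$, and the cross terms contribute at most $1$ in absolute value to any $\IP{u_a}{\xi^b}$.

Given a $C^1$ function $f_u$ and $x\in X(u)$, let $S=S(x)$ be the least value of $\nm{\nabla f_u(x)+\nu}$ over all $\nu$ in the normal cone of $X(u)$ at $x$. Since $X(u)$ is a product, $S^2=\sum_jS_j^2$, where $S_j$ is the corresponding minimum for block $j$. For $\xi'\in W_j$ we have $\IP{\nu_j}{\xi_j-\xi'}\ge0$ and $\nm{\xi_j-\xi'}\le2R$. Therefore
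\begin{equation}\label{eq:S}
S_j\ge\frac{\rho^{-j}}{2R}\IP{\nabla_jf_u(x)}{\xi_j-\xi'}\qquad\text{for all }\xi'\in W_j .
\end{equation}

The first lemma reduces the lower bounds to the construction of suitable functions $f_u$.

\begin{lemma}\label{lem:1}
Let $G\ge1$. Suppose that each family $u$ is assigned a $C^1$ function $f_u$, depending continuously on $u$, such that the following hold.
\begin{enumerate}
\item[(H1).] For every $u$, the function $f_u$ is convex on $X(u)$, and $\nm{\nabla f_u}\le G$ there.
\item[(H2).] If $u$ is incoherent, $t\in[T]$, and $x\in X(u)$ is $t$-blind, then
\[
S(x)\ge1,\qquad \nm{\nabla f_u(x)-\nabla f_{u^t}(x)}\le\frac{\alpha}{10}S(x).
\]
\end{enumerate}
Suppose further that
\begin{equation}\label{eq:size}
n\ge20NR^2\gamma^{-2}\log T,\qquad d\ge mn+1,\qquad \kappa\ge\frac{11G}{\alpha\gamma\rho^m}.
\end{equation}
Then for every algorithm with at most $T$ queries, there are a function satisfying (J1)--(J2) and replies satisfying (D1) for which its probability of success is less than $3/5$.
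\end{lemma}

\begin{proof}
Put $\Lambda=G/(\gamma\rho^m)$ and $B=10/\alpha$. Extend the restriction of $f_u$ to $X(u)$ by $+\infty$, and let $M_u$ and $\prox_u$ be the envelope and proximal map of this function with parameter $\Lambda$. Let $x$ consist of the first $mn$ coordinates of $\theta$, and let $e_d$ be the last coordinate vector. For $s=\pm3/5$ define
\[
J(\theta)=BM_u(x)+\tfrac12\nm{\theta-se_d}^2,\qquad
J_t(\theta)=BM_{u^t}(x)+\tfrac12\nm\theta^2 .
\]
Then (J1) holds because $1+B\Lambda\le\kappa$. At the minimizer, $x=\frac{B\Lambda}{1+B\Lambda}\prox_u(x)$ has norm at most $4/5$, so (J2) holds.

Choose the $u_a$ uniformly on the sphere and the sign of $s$ uniformly, all independently. Consider the \textit{simulated run}, in which the $t$-th reply is $\nabla J_t(\theta_t)$. Its output is independent of $s$. The two possible minimizers are $6/5$ apart, so this run succeeds with probability at most $1/2$.

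In the simulated run, $\theta_t$ depends only on the seed and on the vectors that are old at time $t$. Let $x_t$ be its first $mn$ coordinates. Let $\bar x_t$ be the projection of $x_t$ onto the set obtained from $X(u)$ by dropping the constraints of all new nodes. Then $\bar x_t$ is independent of the new vectors.

Let $E$ be the event that $u$ is incoherent and that $|z_a|\le\gamma$ at $\bar x_t$, for all $t$ and all nodes $a$ new at time $t$. This event comprises at most $4T^2$ conditions. Both $\gamma/R$ and $1/(3N^2\Delta)$ are at least $\gamma/(\sqrt NR)$, so by \eqref{eq:cap} each condition fails with probability at most $2T^{-10}$. Hence $\Pr(E)\ge31/32$.

We claim that on $E$ all simulated replies satisfy (D1). On $E$ the point $\bar x_t$ lies in $X(u)$, so it is also the projection of $x_t$ onto $X(u^t)$. Put $\hat x=\prox_{u^t}(x_t)$. Then
\[
\hat g:=\nabla M_{u^t}(x_t)=\Lambda(x_t-\hat x)=\nabla f_{u^t}(\hat x)+\nu,
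\]
with $\nu$ normal to $X(u^t)$ at $\hat x$. Thus $\hat x$ is the projection of $x_t-\nabla f_{u^t}(\hat x)/\Lambda$ onto $X(u^t)$, and
\[
\nm{\hat x-\bar x_t}\le G/\Lambda=\gamma\rho^m .
\]
It follows that $\hat x$ is $t$-blind and lies in $X(u)$. The vector $\nu$ is also normal to this smaller set.

Let $S=S(\hat x)$ and $v=\nabla f_u(\hat x)-\nabla f_{u^t}(\hat x)$, so that $\nm v\le\alpha S/10\le S/20$. Since $\hat g+v=\nabla f_u(\hat x)+\nu$, we have $\nm{\hat g+v}\ge S$ and $\prox_u(x_t+v/\Lambda)=\hat x$. By nonexpansiveness, the vector $g=\nabla M_u(x_t)$ satisfies
\[
\nm{g-\hat g}\le\nm v,\qquad \nm g\ge S-2\nm v\ge0.9\,S .
\]
The $x$-part of $\nabla J(\theta_t)$ is $Bg+x_t=(B+1/\Lambda)g+\prox_u(x_t)$. Therefore
\[
\nm{\nabla J(\theta_t)}\ge0.9BS-1\ge\frac{BS}2,\qquad
\nm{\nabla J(\theta_t)-\nabla J_t(\theta_t)}\le\frac{\alpha BS}{10}+\frac35\le\frac{\alpha BS}5 .
\]
This proves the claim.

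Now let the actual reply be $\nabla J_t(\theta_t)$ whenever this satisfies (D1), and $\nabla J(\theta_t)$ otherwise. On $E$ the actual and simulated runs coincide. The probability of success, averaged over $(u,s)$, is therefore at most $1/2+1/32<3/5$.
\end{proof}

The second lemma is used for the upper bound. It reduces the Lipschitz constant of the gradient by a large factor, at the price of a very small increase in the relative error.

\begin{lemma}\label{lem:2}
Let $F:\R^d\to\R$ be convex with $L$-Lipschitz gradient, and suppose that $\nabla F$ can be queried with relative error at most $\beta>0$. Let $K\ge1$ and $K\beta\le1/4$, and let $F^+$ be the envelope of $F$ with parameter $L/K$. Then $\nabla F^+$ can be evaluated at any point, with relative error at most $\beta/(1-2K\beta)$, by a deterministic procedure that uses $O(d^2\log(1/\beta))$ queries.
\end{lemma}

\begin{proof}
Let $y$ be the given point. Put $\mu=L/K$ and $\phi(x)=F(x)+\frac\mu2\nm{x-y}^2$. Let $x^*$ minimize $\phi$, and let $D=\nm{x^*-y}$. Then $\nabla F^+(y)=\nabla F(x^*)=\mu(y-x^*)$.

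Since $\nabla\phi(y)=\nabla F(y)$, we have $\mu D\le\nm{\nabla F(y)}\le(K+1)\mu D$. Query at $y$, and let $r$ be $2/\mu$ times the norm of the reply. Then $D\le r\le6KD$. If $r=0$, return $0$. Otherwise let $\mathcal B$ be the ball of radius $r$ about $y$.

Run the ellipsoid method starting from $\mathcal B$. At a center outside $\mathcal B$, use a cut that retains $\mathcal B$. At a center $x_k\in\mathcal B$, let $g_k$ be the reply plus $\mu(x_k-y)$, and retain the half-space $\{z:\IP{g_k}{z-x_k}\le0\}$. Stop if $g_k=0$. We have
\begin{equation}\label{eq:cut}
\nm{g_k-\nabla\phi(x_k)}\le\beta\mu(D+K\nm{x_k-x^*}),\qquad \nm{g_k}\le30K^2\mu D .
\end{equation}

Put $\omega=\beta^3/(360K^2)$. Each step multiplies the volume by at most $e^{-1/(2d+2)}$, so after $O(d^2\log(1/\beta))$ steps the volume is less than $\omega^d\operatorname{vol}(\mathcal B)$. For each $z\in\mathcal B$, some point $z'$ of $(1-\omega)z+\omega\mathcal B$ has then been discarded, necessarily by one of the $g_k$. Hence
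\[
\min_k\IP{g_k}{x_k-z}\le\max_k\nm{g_k}\,\nm{z'-z}\le30K^2\mu D\cdot2\omega r\le K\beta^3\mu D^2 .
\]
The final bound on the minimum also holds if some $g_k=0$.

Choose a probability vector $w$ that minimizes $\max_{z\in\mathcal B}\sum_kw_k\IP{g_k}{x_k-z}$. This requires no further queries. By the minimax theorem, the minimum is at most $K\beta^3\mu D^2$. Let $h^2=\sum_kw_k\nm{x_k-x^*}^2$. Strong convexity and \eqref{eq:cut} give
\[
\mu h^2\le\sum_kw_k\IP{\nabla\phi(x_k)}{x_k-x^*}\le K\beta^3\mu D^2+\beta\mu(Dh+Kh^2).
\]
If $h\ge\beta D$, the first term on the right is at most $K\beta\mu h^2$. So in all cases $h\le\beta D/(1-2K\beta)$. Return $\mu(y-\sum_kw_kx_k)$, whose error is at most $\mu h$.
\end{proof}

\noindent\textbf{(Proof of Theorem \ref{thm:1}:)}

\noindent\textbf{Item 1:}
Choose
\[
\Delta=20,\qquad\gamma=\frac14,\qquad\e=\frac1{20R^4},\qquad\rho=\frac{\alpha^2}{32000R^8}.
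\]
For a vector $v$ define
\[
\smax(v)=\max_p\big[\IP pv+\tfrac12(1-\nm p^2)\big],
\]
where $p$ ranges over probability vectors. This function is convex and lies between $\max_kv_k$ and $\max_kv_k+1/2$. Its gradient is the projection of $v$ onto the simplex, which has the form $p_k=(v_k-\zeta)_+$ with $\zeta\ge\max_kv_k-1$. Thus entries that remain at least $1$ below the maximum affect neither the value nor the gradient.

Fix a $C^2$ function $\chi:\R\to[0,1]$ that equals $1$ on $[-3,3]$, vanishes outside $(-9,9)$, and has $|\chi'|,|\chi''|\le1$. Put $\psi=\chi^2$, so that $|\psi'|\le2\chi$ and $|\psi''|\le4$. Set $H_a=0$ for leaves, and for $|a|=j-1<m$ define
\begin{align*}
F_a&=\smax(1,\ o_1-z_{a1},\ \dots,\ o_N-z_{aN}),\\
H_a&=F_a^2+\frac{\nm{\xi_j}^2}{R^2}+\e\sum_{k=1}^N\psi(F_a-o_k)\,H_{ak}.
\end{align*}
Let $f_u=H_\emptyset$. We call $\psi(F_a-o_k)$ the $k$-th \textit{gate}. The functions $\psi(\cdot-o_k)$ have disjoint supports, so the value of $F_a$ selects at most one problem at the next scale.

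\medskip\noindent\textit{Verification of (H1).}
On $X(u)$ we have $1\le F_a\le2N\Delta\le R/2$, and by induction $0\le H_a\le R^2$. Moreover,
\begin{equation}\label{eq:gradI}
\nabla_jH_a=q\,\nabla_jF_a+\frac{2\xi_j}{R^2},\qquad
q=2F_a+\e\sum_k\psi'(F_a-o_k)H_{ak}\in[1,R+1].
\end{equation}
Since $\nm{\nabla_jF_a}\le1$, this gives $\nm{\nabla_jH_a}\le2R$. Hence $\nm{\nabla_jf_u}\le2R$ for all $j$, and we may take $G=4R\rho^{-m}$.

Restrict the functions to a segment in $X(u)$, with direction $(v_1,\dots,v_m)$ in the variables $\xi_j$. Their first derivatives along the segment are Lipschitz. With $A=4R^4$, we show by induction from the leaves that
\begin{equation}\label{eq:inv}
(H_a')^2\le A\,H_a''\quad\text{almost everywhere},
\end{equation}
which implies convexity. At a given point at most one gate contributes. Write $H$ for the corresponding $H_{ak}$ and $F$ for $F_a$, and evaluate $\chi$, $\psi$ and their derivatives at $F-o_k$. Then
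\[
H_a''=(2+\e\psi''H)(F')^2+qF''+\frac{2\nm{v_j}^2}{R^2}+4\e\chi\chi'F'H'+\e\chi^2H''.
\]
By the induction hypothesis,
\[
|4\chi\chi'F'H'|\le8A(F')^2+\frac{\chi^2(H')^2}{2A}\le8A(F')^2+\frac{\chi^2H''}2 .
\]
As $\e(4R^2+8A)\le2$ and $F''\ge0$, it follows that
\[
H_a''\ge\frac{2\nm{v_j}^2}{R^2}+\frac\e2\chi^2H''.
\]
On the other hand, $|H_a'|\le2R\nm{v_j}+\e\chi^2|H'|$. Therefore
\[
(H_a')^2\le8R^2\nm{v_j}^2+2\e^2\chi^2AH''\le AH_a'' ,
\]
which is \eqref{eq:inv}.

\medskip\noindent\textit{Verification of (H2).}
Let $\emptyset=a_0,a_1,\dots,a_m=\ell_t$ be the path to $\ell_t$, with $a_j=a_{j-1}k_j$. The children of $a_{j-1}$ before $a_j$ are old, together with their descendants, and the remaining children are new. Write $F_j=F_{a_{j-1}}$, and use hats for quantities formed with $u^t$. At a $t$-blind point, the entry of a new child $k$ is within $1/2$ of $o_k$ under both families. There are two cases.
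\begin{enumerate}
\item[(a)] Some old entry is at least $o_{k_j}+3/2$. Then the new entries are irrelevant, so $F_j$ and $\hat F_j$ have the same value and gradient.
\item[(b)] Otherwise, $F_j$ and $\hat F_j$ both lie in $[o_{k_j}-1/2,\ o_{k_j}+2]$. There the gate $k_j$ equals $1$ and its derivative vanishes.
\end{enumerate}
In both cases the gates $k>k_j$ vanish, and $c_j:=\chi(F_j-o_{k_j})=\chi(\hat F_j-o_{k_j})$.

Let $r$ be the first index with $c_r=0$, or $r=m$ if there is none. Put $P_j=\prod_{i<j}\e c_i^2$. For $j\le r$, the gradient of $f_u$ with respect to $(\xi_j,\dots,\xi_m)$ is $P_j$ times that of $H_{a_{j-1}}$. The same holds for $u^t$, with the same $P_j$.

If $r<m$, then case (a) holds at level $r$, and only the gate of an old child can contribute. If $r=m$, then $u_{\ell_t}$ is common to both families and the later entries are irrelevant. Either way, $H_{a_{r-1}}$ and $\hat H_{a_{r-1}}$ have the same gradient. Thus $\nabla f_u$ and $\nabla f_{u^t}$ agree in all blocks $j\ge r$. For $j<r$ we have
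\begin{equation}\label{eq:errI}
\nm{\nabla_jf_u-\nabla_jf_{u^t}}\le4RP_jc_j .\end{equation}
In case (b) this holds because $c_j=1$ and each gradient has norm at most $2RP_j$. In case (a), only $q$ changes in \eqref{eq:gradI}, and it changes by at most $2\e c_jR^2\le c_j$.

Next, let $j\le r$ and $b=a_{j-1}$. We have $F_b(\xi_j)\ge N\Delta-1/2$, while $F_b(\xi^b)\le3/2$ by \eqref{eq:test}. Convexity of $F_b$ and of the squared norm, together with \eqref{eq:gradI}, gives
\[
\IP{\nabla_jH_b}{\xi_j-\xi^b}\ge(N\Delta-2)-1\ge2 .
\]
By \eqref{eq:S}, $S_j\ge\rho^{-j}P_j/R$. In particular $S\ge1/(\rho R)\ge1$, and for $j<r$,
\[
S_jS_{j+1}\ge\rho^{-2j-1}\e P_j^2c_j^2/R^2 .
\]
Combining this with \eqref{eq:errI} yields
\[
\nm{\nabla f_u-\nabla f_{u^t}}^2\le\frac{16R^4\rho}{\e}\sum_{j<r}S_jS_{j+1}
\le320R^8\rho\,S^2=\frac{\alpha^2S^2}{100}.
\]
This proves (H2).

Finally, \eqref{eq:size} holds with $n=O(mN^5)$ as soon as $d\ge mn+1$ and $\kappa\ge\rho^{-3m}$. Since $1/\rho=O(N^{12}/\alpha^2)$, Lemma \ref{lem:1} gives Item 1.

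\medskip\noindent\textbf{Item 2:}
For the lower bound, apply Item 1 with
\[
N=\lfloor d^{1/20}\rfloor,\qquad m=\Big\lfloor\frac{\log\kappa}{C_1\log(d/\alpha)}\Big\rfloor .
\]
If $c\le1/C_1$ and $\kappa$ is large, then $N\ge2$ and $1\le m\le\log\kappa\le d^{1/3}$. Thus $C_1m^2N^5\le C_1d^{11/12}\le d$, and $\log Q\ge m\log N$ has the stated order.

For the upper bound, suppose first that $\alpha>1/d$. Then $\log(d/\alpha)\le2\log d$, and it suffices to show that $Q\le\kappa^{O(1)}$. By (J1) and (D1), the step $\theta_{t+1}=\theta_t-y_t/(5\kappa)$ decreases $J$ by at least
\[
\frac{\nm{\nabla J(\theta_t)}^2}{20\kappa}\ge\frac{J(\theta_t)-J(\theta^*)}{10\kappa}.
\]
Hence $O(\kappa\log\kappa)$ steps from the origin suffice.

Now suppose that $\alpha\le1/d$, and put
\[
K=\alpha^{-1/2},\qquad m=\Big\lceil\frac{\log(4\kappa)}{\log K}\Big\rceil .
\]
Since $K\ge(\log\kappa)^{3/2}$, we have $K\ge\max\{8,4m\}$ for large $\kappa$. Let $J^{(0)}=J$, and let $J^{(i)}$ be the envelope of $J^{(i-1)}$ with parameter $\kappa/K^i$. Define $\beta_i$ by $1/\beta_i=1/\alpha-2Ki$. For $i\le m$ we have $\beta_i\le2\alpha$ and $K\beta_i\le1/4$. Applying Lemma \ref{lem:2} recursively, we obtain $\nabla J^{(m)}(0)$ with relative error at most $2\alpha$ from
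\[
\big(O(d^2\log(1/\alpha))\big)^m=d^{O(m)}
\]
queries.

The function $J^{(m)}$ is the envelope of $J$ with parameter $1/h$, where $h=\sum_{i=1}^mK^i/\kappa\ge4$. The corresponding proximal point of $0$ is $p=-h\nabla J^{(m)}(0)$. It satisfies $p+h\nabla J(p)=0$, so strong convexity gives
\[
\nm{p-\theta^*}\le\frac{\nm{\theta^*}}{1+h}\le\frac15 .
\]
We know $p$ to within $2\alpha\nm p\le12\alpha/5<3/10$, so the algorithm succeeds. Since $\log(1/\alpha)\ge\frac12\log(d/\alpha)$, we have $m=O(\log\kappa/\log(d/\alpha))$. This proves Item 2.

\medskip\noindent\textbf{Item 3:}
The gates used in Item 1 consume a high power of $N$ in the condition number at each scale. To reach the exponent $1/2$ we may consume only about $N^2$, and for this we need a different coupling. Put $\lambda=\log\kappa$. Since $Q$ is nondecreasing in $\alpha$, we may take $\alpha=1/\lambda$. Choose
\[
N=\lceil\lambda^{2/\tau}\rceil,\qquad m=\Big\lfloor\frac{\lambda}{\log(\lambda^6N^2)}\Big\rfloor-1,\qquad\Delta=8\lambda,
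\]
\[
\e=\frac1{3N\Delta},\qquad\gamma=\frac1{10^5\lambda^3\sqrt N},\qquad\rho=\frac{\e}{10^5\lambda^2\sqrt N}.
\]
Let $G_j=\rho^{-j}\e^{j-1}$ and $G=4G_m$. For large $\kappa$ we have $1\le m\le\lambda$ and
\begin{equation}\label{eq:kappa}
\frac{11G}{\alpha\gamma\rho^m}=\frac{44}{\alpha\gamma\e}\Big(\frac{\e}{\rho^2}\Big)^m
\le(\lambda^6N^2)^{m+1}\le\kappa .
\end{equation}
Put $\eta=e^{-\Delta/4}=\kappa^{-2}$ and $\delta=2mN\eta$. By \eqref{eq:kappa} we have $G_m\le\kappa$, so for large $\kappa$
\begin{equation}\label{eq:delta}
\delta G_m\le\alpha/20 .
\end{equation}

Set $H_a=0$ for leaves. For a node $b$ that is not a leaf, and its children $a=bk$, define
\[
V_a=o_k-z_a+\log\big(1+e^{\e H_a-z_a}\big),\qquad
H_b=\log\Big(1+\sum_{k=1}^Ne^{V_{bk}}\Big).
\]
Let $f_u=H_\emptyset$. Here progress along $u_a$ lowers $V_a$, and at the same time switches off the subtree below $a$.

\medskip\noindent\textit{Verification of (H1).}
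The function $f_u$ is built from affine functions by sums and by convex nondecreasing functions, so it is convex. For $a=bk$ define
\[
p_a=e^{V_a-H_b},\qquad s_a=\frac1{1+e^{z_a-\e H_a}},\qquad
\pi_a=\pi_b\,p_as_a,\qquad w_a=\pi_b\,p_a(1+s_a),
\]
with $\pi_\emptyset=1$. The chain rule gives
\begin{equation}\label{eq:gradII}
\nabla_jf_u=-\e^{j-1}\sum_{|a|=j}w_au_a .
\end{equation}
Since $\sum_kp_{bk}=1-e^{-H_b}\le1$, the weights $w_a$ of the descendants of $b$ at any one depth sum to at most $2\pi_b$. In particular $P_j:=\sum_{|a|=j}w_a\le2$, and $\nm{\nabla f_u}\le2\sum_jG_j\le G$.

\medskip\noindent\textit{Verification of (H2): the terms in \eqref{eq:gradII} do not cancel.}
On $X(u)$, induction from the leaves shows that $0\le\e H_a\le1$ and $V_{bk}\le o_k+4$. Also $V_{bk}\ge o_k-z_{bk}$. Consequently,
\begin{equation}\label{eq:later}
z_{bk}\le1+\Delta/4\quad\Longrightarrow\quad
p_{bk'}\le e^{V_{bk'}-V_{bk}}\le e^{5-3\Delta/4}<\eta\quad\text{for all }k'>k.
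\end{equation}
Call a node $a\neq\emptyset$ \textit{open} if $p_as_a\ge\eta$. Since $s_a\le e^{1-z_a}$, an open node has $z_a\le1+\Delta/4$. By \eqref{eq:later}, every node has at most one open child. Call the root \textit{clear}, and call every open child of a clear node clear. There is at most one clear node at each depth.

Fix $j\in[m]$. Call a node $a$ of depth $j$ \textit{regular} if its parent is clear and $z_a\le2N\Delta$. The other nodes of depth $j$ have total weight at most $\delta$, for the following reasons.
\begin{itemize}
\item A node whose parent is not clear descends from a non-open child, of depth at most $j-1$, of a clear node. There are at most $(j-1)N$ such children, and each has $\pi<\eta$. The total weight involved is at most $2(j-1)N\eta$.
\item A child of the clear node with $z_a>2N\Delta$ has $p_a\le e^{V_a}\le2e^{-\Delta}\le\eta$. Such children have total weight at most $2N\eta$.
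\end{itemize}
If there is no clear node of depth $j-1$, then $P_j\le\delta$. If $b$ is such a node, then \eqref{eq:test} gives $\IP{u_a}{\xi^b-\xi_j}\ge N\Delta/2$ for all regular $a$. For the other nodes this inner product is at least $-2R$. By \eqref{eq:S} and \eqref{eq:gradII},
\[
S_j\ge G_j\Big[\frac{P_j-\delta}{16\sqrt N}-\delta\Big].
\]
In either case, \eqref{eq:delta} yields $G_jP_j\le16\sqrt N\,S+\sqrt N$.

The root, and every new node that is not a leaf, has a new child. At a $t$-blind point this child has $V\ge0$. Therefore
\begin{equation}\label{eq:half}
\sum_kp_{bk}\ge\frac12\qquad\text{for all such nodes }b.
\end{equation}
In particular $G_1P_1\ge1/(2\rho)\ge R\ge17\sqrt N$. We conclude that
\begin{equation}\label{eq:nocancel}
S\ge1,\qquad G_jP_j\le17\sqrt N\,S\quad(j\in[m]).
\end{equation}

\medskip\noindent\textit{Verification of (H2): the error.}
On passing from $u$ to $u^t$, each $z_a$ changes by at most $2\gamma$. By induction from the leaves, each $V_a$ and $H_a$ changes by at most $8\gamma$, because $4\gamma+8\e\gamma\le8\gamma$. Hence $\log p_a$ changes by at most $16\gamma$, while $\log s_a$ and $\log(1+s_a)$ change by at most $4\gamma$. Thus $\log w_a$ changes by at most $20m\gamma\le1/2$, and $w_a$ changes by at most $40m\gamma\,w_a$. It follows that
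\[
\nm{\nabla f_u-\nabla f_{u^t}}\le\sum_{j=1}^mG_j\,(40m\gamma P_j+Z_j),
\]
where $Z_j$ is the total weight of the nodes of depth $j$ whose vectors have been set to zero.

Let $a=bk$ be such a node, with $|a|=j<m$. Then $s_a\ge1/3$, and by \eqref{eq:half} its children have total weight at least
\[
\pi_a/2\ge\pi_bp_a/6\ge w_a/12 .
\]
Hence $Z_j\le12P_{j+1}$ for $j<m$.

A leaf whose vector has been set to zero lies at or below a later sibling of some node on the path to $\ell_t$. There are at most $mN$ such siblings, and by \eqref{eq:later} each has $p<\eta$. Hence $Z_m\le\delta$. Using $G_j=(\rho/\e)G_{j+1}$, \eqref{eq:delta} and \eqref{eq:nocancel}, we obtain
\[
\nm{\nabla f_u-\nabla f_{u^t}}\le17\sqrt N\,S\Big(40m^2\gamma+\frac{12m\rho}\e\Big)+\delta G_m
\le\frac{\alpha S}{100}+\frac\alpha{20}\le\frac{\alpha S}{10}.
\]
This proves (H2).

The condition on $\kappa$ in \eqref{eq:size} is \eqref{eq:kappa}. We may take $n=O(N^5\lambda^9)$, so that $mn+1\le\lambda^{11+10/\tau}\le\lambda^{16/\tau}$ for large $\kappa$. Lemma \ref{lem:1} now gives
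\[
\log Q\ge m\log N\ge\frac{\lambda}{2+3\tau}-2\log N\ge\Big(\frac12-\tau\Big)\lambda
\]
for large $\kappa$. This is Item 3. \hfill$\square$

\section{Various Noise and Updating Options}

Zero-mean errors can be reduced by averaging, so one expects them to be less harmful than those allowed by (D1). In this section we show that they are much less harmful, but that they still exclude polynomial algorithms.

\subsection{Various Options for the Replies}

Let $\mathcal F_t$ be the $\sigma$-algebra generated by the seed and the replies before time $t$.

\noindent\textbf{Option 1:}
The reply is $y_t=\nabla J(\theta_t)+\zeta_t$, where
\[
E(\zeta_t\mid\mathcal F_t)=0,\qquad
E(\nm{\zeta_t}^2\mid\mathcal F_t)\le\sigma^2\nm{\nabla J(\theta_t)}^2,\qquad\sigma\le d .
\]
This is the noise model of \cite{RV} in a favorable case, with no bias and no additive term in the variance.

\noindent\textbf{Option 2:}
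The noise is white and Gaussian, with a fixed signal-to-noise ratio:
\[
y_t=\nabla J(\theta_t)+\sigma\nm{\nabla J(\theta_t)}\,w_t,\qquad 1/d\le\sigma\le1,
\]
where the $w_t$ are independent $\mathcal N(0,I/d)$ vectors.

\noindent\textbf{Option 3:}
This is the batch version of Option 2. Each component of the reply in Option 2 is retained independently with probability $r\in[1/d,1]$ and divided by $r$. The other components are set to zero.

\subsection{Complexity Theorem}

\begin{theorem}\label{thm:2}
There are absolute constants $c',C'>0$ such that the following hold whenever $\kappa\ge C'$ and $(\log\kappa)^3\le d\le\kappa^{c'}$.
\begin{enumerate}
\item Under any of Options 1 through 3, some algorithm succeeds with probability at least $2/3$ for all $J$ satisfying (J1)--(J2), using at most $\exp(C'\sqrt{\log d\,\log\kappa})$ queries.
\item Under Option 2 or Option 3, every algorithm with this guarantee uses at least $\exp(c'\sqrt{\log d\,\log\kappa})$ queries.
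\end{enumerate}
\end{theorem}

In particular, when $d=\kappa^{o(1)}$ lies in this range, Item 1 improves the dependence $\sqrt\kappa$ of \cite{VBS,GSW} to $\kappa^{o(1)}$.

\subsection{Analysis of the Various Options}

\noindent\textbf{(Proof of Theorem \ref{thm:2}:)}
Put $b=\sqrt{\log d\,\log\kappa}$ and $\alpha=e^{-4b}$. Then $\log d\le b$ and
\[
4b\le\log(d/\alpha)\le5b\le5\sqrt{c'}\,\log\kappa .
\]
For small $c'$, Item 2 of Theorem \ref{thm:1} applies. Under (D1), it provides a deterministic algorithm with $Q_0\le e^{Cb}$ queries, and it shows that success with probability $3/5$ requires at least $e^{cb/5}$ queries.

\medskip\noindent\textbf{Item 1:}
Option 2 is a special case of Option 1. So is Option 3, since its reply is unbiased and has second moment
\[
\frac{1+\sigma^2}{r}\nm{\nabla J(\theta_t)}^2\le d^2\nm{\nabla J(\theta_t)}^2 .
\]
Under Option 1, run the deterministic algorithm for at most $Q_0$ queries, answering each of them by the average of $\lceil3Q_0d^2/\alpha^2\rceil$ replies at the same point. The errors in these replies are martingale differences. By Chebyshev's inequality, each average violates (D1) with conditional probability at most $1/(3Q_0)$. The algorithm therefore succeeds with probability at least $2/3$, and it uses $e^{O(b)}$ queries in all.

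\medskip\noindent\textbf{Item 2:}
The replies of Option 3 can be generated from those of Option 2, so it suffices to treat Option 2. Suppose that an algorithm for Option 2 uses $Q_1\le e^b$ queries. We convert it into an algorithm for (D1). Whenever a reply $y$ satisfying (D1) is received, we pass on $y+\sigma\nm y\,w$, where $w$ is a fresh $\mathcal N(0,I/d)$ vector.

Let $g$ be the true gradient. If $g=0$, then $y=0$ and the simulation is exact. Otherwise put $s=\nm y/\nm g\in[1-\alpha,1+\alpha]$. The Kullback--Leibler divergence of the simulated reply from that of Option 2 is
\[
\frac d2\,(s^2-1-2\log s)+\frac{d\,\nm{y-g}^2}{2\sigma^2\nm g^2}
\le\frac{3d\alpha^2}2+\frac{d^3\alpha^2}2\le2d^3\alpha^2 .
\]
By Pinsker's inequality, the total variation distance is at most $d^{3/2}\alpha\le e^{-5b/2}$. Coupling the replies one at a time, we can make the two runs agree except with probability $Q_1e^{-5b/2}<1/15$. The converted algorithm thus succeeds with probability at least $3/5$, whence $Q_1\ge e^{cb/5}$. \hfill$\square$

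\section{Conclusions}

In this paper we have shown that the polynomial solvability of smooth, strongly convex problems does not survive any fixed relative error in the gradient. We have also determined, up to constant factors in the exponent, the complexity that takes its place:
\begin{itemize}
\item For errors of relative size $\alpha$, it is $d^{\Theta(\log\kappa/\log(d/\alpha))}$. At fixed $\alpha$, at least $\kappa^{1/2-\tau}$ queries are needed in polylogarithmic dimension.
\item For zero-mean noise, with or without batch updating, it is $\exp\Theta(\sqrt{\log d\,\log\kappa})$.
\end{itemize}

These are worst-case results with large constants, and they make no claim about the particular experiments of \cite{RV}. They concern algorithms that see only gradients. Exact function values would restore polynomial solvability through finite differences. Values with an error of up to $\alpha|J(\theta)|$ would not affect Theorem \ref{thm:1}. Indeed, our hard functions differ from a fixed positive definite quadratic by $O(1+\nm\theta)$, and once a large constant is added to both, the quadratic is an admissible reply.

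Three questions remain open here. The first is the complexity when $d<(\log\kappa)^3$, and in particular in fixed dimension. The second is the exact exponent of $\kappa$ at fixed $\alpha$ in polylogarithmic dimension, for which Item 3 of Theorem \ref{thm:1} gives only a lower bound. The third is whether the lower bounds persist when each partial derivative, rather than the gradient as a whole, has a small relative error.

\end{document}
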